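# Secret Storage in Pan-Private Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pan-private algorithm must stay differentially private when its memory is exposed. Suppose that $s$ bits of the memory are secret, that the rest is unlimited, and that a computationally unbounded intruder reads the rest twice, without warning. Take $n$ users, constant $\varepsilon$ and $\delta\le 1/n$. We show that user-level privacy then reduces streaming to query complexity. After an arbitrarily small constant fraction of the users is perturbed, any set of users can be written as a random stream of polynomial length on which the algorithm's entire final state can be sampled with $O(s+1)$ expected membership queries.

Consequently, on polynomially long streams, estimating density to within a small $\alpha\ge 4/(\varepsilon n)$ takes $\Theta(\min\{n,1/\alpha^2\})$ secret bits. Against one intrusion, no secret bits are needed down to error $O(1/\sqrt n)$. A second argument gives the lower bound, up to a factor $\log n$, for event-level privacy and streams of linear length.

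**Keywords:** Differential Privacy, Pan Privacy, Streaming Algorithms, Query Complexity

## 1 Introduction

A curator can often protect a little of its memory very well, for instance inside a tamper-resistant device. Its disks, replicas and backups are harder to protect. Someone who obtains two old backups has seen the large memory at two moments, and the curator may never find out which. How large must the protected device be?

Dwork, Naor, Pitassi, Rothblum and Yekhanin [1] introduced pan-privacy and studied the case with no protected memory. Their central example is the *density* of a stream, the fraction of users who appear in it. They showed that density can be estimated against one intrusion, and that no finite-state algorithm can estimate it against two unannounced intrusions. They also observed that a little secret storage makes many problems solvable, and regarded its existence as more significant than its size [1, Remark 2.1].

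We study its size. There is reason to hope that a small secret goes a long way. The density estimator of [1] keeps a large, private table in the open, and two intrusions defeat it only by revealing which entries changed. A secret buffer might disguise the changes. We prove that, against an unbounded intruder, this and every other use of the exposed memory saves at most a constant factor over keeping a sample of the users in secret.

**Results.** The algorithms below have $s$ secret bits and unlimited public memory, and are $(\varepsilon,\delta)$-private against two unannounced intrusions. In this summary $\varepsilon$ is constant and $\delta\le 1/n$.

- **Simulation by queries (Theorem 4.1).** This is the main result, and it does not depend on the task. Assume user-level privacy. Every set $A$ of users has an encoding as a random stream of polynomial length, faithful to $A$ on all but an expected $2\gamma$ fraction of the users. On this stream the final state, public and secret, can be sampled exactly with $O((s+1)\gamma^{-1}\log(1/\gamma))$ expected adaptive queries to $A$. So query lower bounds that tolerate the perturbation become lower bounds on secret storage.
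- **The secret storage of counting (Theorems 3.1 and 5.1).** Assume user-level privacy, streams of length at least a constant times $n^4$, and small $\alpha\ge4/(\varepsilon n)$. Estimating density to within $\alpha$ takes $\Theta(\min\{n,\alpha^{-2}\})$ secret bits. The same holds for the cropped mean, the fraction of heavy hitters and the incidence counts of [1], with fixed thresholds.
- **A linear gap at constant error (Theorem 5.2).** In the same setting, there is a statistic that can be estimated to within $0.1$ with no secrets against one intrusion, but needs $\Omega(n)$ secret bits against two.
- **Event-level privacy (Theorems 6.1 and 6.2).** On $T$ i.i.d. events, with $\delta\le1/T$, the whole state obeys the kind of overfitting bound that holds for a string of $O((s+1)\log T)$ bits. Hence density requires $s+1=\Omega(\min\{n,\alpha^{-2}\}/\log n)$ even on streams of length $3n/2$.

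Section 7 turns to computationally bounded intruders. For fixed $0<c<1$, efficient user-level density estimation with error $O(1/\sqrt n)$ and $O(n^c)$ secret bits is possible exactly when non-uniform one-way functions exist.

### 1.1 Related Work

The closest results concern algorithms without secrets. They are Theorems 6.1 and 6.3 of [1], and the theorem of Amin, Joseph and Mao [2] that pure event-level pan-privacy against two intrusions is equivalent to sequentially interactive local privacy. Both two-intrusion arguments observe the complete state before and after a step, and conclude that the step itself is private. That conclusion fails once there are secrets (Remark 2.1). Against one intrusion, the optimal error for density is of order $1/\sqrt n$ [1, 3, 4]. Feldman, McMillan, Rothblum and Talwar [5] prove lower bounds for continually observed client devices without secrets, and show that public-key encryption is needed to avoid them. We borrow their device of hiding an event at a random time.

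Distinct counting needs $\Omega(\min\{n,\alpha^{-2}\})$ bits of *total* memory [6]. Privacy can increase the total memory of streaming problems, as shown by Dinur, Stemmer, Woodruff and Zhou [7] and by Epasto, Lyu and Manurangsi [8]. The latter also use a hidden set of frequently appearing users. Bounds on total memory do not apply here, because public memory is free.

Dwork et al. [9] combine privacy and description length to bound overfitting. Our Lemma 4.2 is in that spirit, and its proof uses the monitor technique of Bassily et al. [10] with the exponential mechanism [11]. The labels in Lemma 4.3 come from the set disjointness argument of Bar-Yossef et al. [12]. That lemma resembles the small-advantage disjointness bound of Braverman and Moitra [13], except that our messages are unbounded and only partly private. Simulation by decision trees is the pattern of lifting theorems such as [14]. Fisher information was used for local privacy in [15], and Section 7 follows the approach of Goldreich [16].

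## 2 Definitions

The users are $[n]=\{1,\dots,n\}$. A stream is a string of length $T$ over a finite alphabet. Each symbol is either the blank $\bot$ or an event belonging to one user. In counting problems an event is just a user's name. The algorithm may know $T$.

**Algorithms.** The state after $t$ symbols is $Z_t=(P_t,S_t)$. The *public part* $P_t$ ranges over a countable set, and the *secret part* $S_t$ over $\{0,1\}^s$. The state $Z_0$ has a fixed distribution. In one atomic step, $Z_t$ is drawn from a distribution determined by $t$, $Z_{t-1}$ and the $t$-th symbol. Coins that are needed later must be stored in the state. The output is a randomized function of $Z_T$. An algorithm has *error* $\alpha$ if, on every stream, its output is within $\alpha$ of the answer with probability at least $2/3$.

**Definition 2.1.** Two streams are *user-adjacent* if there is a user $x$ such that, wherever the streams differ, each contains $\bot$ or an event of $x$. They are *event-adjacent* if they differ in one position.

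**Definition 2.2.** An algorithm is user-level (respectively, event-level) *$(\varepsilon,\delta)$-pan-private against two intrusions* if the following holds for all $0\le a\le b\le T$. The distributions $\mu,\mu'$ of $(P_a,P_b,\text{output})$ on any two user-adjacent (event-adjacent) streams satisfy $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ for every event $E$.

The algorithm is never told $a$ or $b$. Throughout, $C=e^{\varepsilon+1}$ and $y_+=\max\{y,0\}$.

**Remark 2.1.** *(1) An algorithm that tolerates two unannounced intrusions in the sense of [1] satisfies our user-level definition if it skips blanks. Our lower bounds therefore apply to it. They do not use the privacy of the output.*

*(2) With secrets, privacy of every two snapshots does not imply privacy of their history. Keep random elements $k_0,k_1$ of a large prime field in secret, and let $P_t$ be the $t$-th symbol plus $k_0+k_1t$. Any two snapshots are independent and uniform, while three reveal a linear relation among three symbols.*

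## 3 Sampling in Secret

We first record the simple algorithm that our lower bounds will match. Let $n_x$ be the number of appearances of user $x$. For $g:\{0,1,2,\dots\}\to[0,1]$, put
$$F_g=\frac1n\sum_x g(n_x).$$
Density, the $t$-cropped mean divided by $t$, the fraction of $t$-heavy hitters and the $t$-incidence correspond, respectively, to
$$g(i)=\mathbf 1[i\ge1],\qquad \min\{i,t\}/t,\qquad \mathbf 1[i\ge t],\qquad \mathbf 1[i=t].$$
Each of these is constant from some point $k$ on.

> **Secret Sample** $(g,k,\varepsilon,\alpha)$
>
> **Init.** Publicly choose $m=\min\{n,\lceil 6/\alpha^2+4/(\varepsilon\alpha)\rceil\}$ distinct random users. Give each a secret counter, set to $0$.
>
> **Processing.** When a chosen user appears, increment its counter unless it equals $k$.
>
> **Output.** Release the average of $g$ over the counters, plus $\mathrm{Lap}(1/(\varepsilon m))$.

Figure 1: Secret Sample

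**Theorem 3.1.** *Let $g$ be constant from $k$ on, and let $\alpha\ge4/(\varepsilon n)$. The algorithm of Figure 1 estimates $F_g$ with error $\alpha$ using $m\lceil\log_2(k+1)\rceil$ secret bits. It is user-level $(\varepsilon,0)$-pan-private against any number of intrusions.*

*Proof of Theorem 3.1.* **Privacy.** The public part does not depend on the stream, and one user changes the average by at most $1/m$.

**Utility.** By Chebyshev's inequality, the sampling error exceeds $\alpha/2$ with probability at most $1/6$. The noise exceeds $\alpha/2$ in magnitude with probability at most $e^{-2}<1/6$. □

## 4 Simulation by Queries

Fix for each user $x$ a *record* $w_x$, a nonempty string of events of $x$. For $B\subseteq[n]$, the *window* of $B$ is the concatenation over $x=1,\dots,n$ of $w_x$ if $x\in B$, and of $|w_x|$ blanks otherwise. Its length is $\ell=\sum_x|w_x|$.

We present a set $A$ to the algorithm against a background of *regulars*, users who appear again and again. Other members of $A$ visit once. One extra appearance of a regular would be lost among all its other appearances. To notice a visit, the algorithm must therefore either know that the visitor is not a regular, or retain strong evidence that the visitor was in that particular window. We will show that each is possible for only about $s/\gamma$ users at a time.

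> **Encoding of $A\subseteq[n]$** $(\gamma\in(0,1/2],\ \zeta\in(0,1])$
>
> **Init.** Set $K=4C$, $\kappa=1/(8C)$, $M=\lceil Kn^2/\zeta^2\rceil$ and $N=n-\lfloor\gamma n\rfloor$. Put each user in the set $Y$ of regulars independently with probability $\gamma$. Choose a uniformly random ordering $x_1,\dots,x_n$ of the users.
>
> **Background.** Form $N$ phases of $M$ windows each. Include each regular in each window independently with probability $\kappa$.
>
> **Visits.** For $j\le N$, if $x_j\in A\setminus Y$, add $x_j$ to one uniformly random window of phase $j$.
>
> **Output.** Concatenate the windows and pad with blanks to length $T$.

Figure 2: Encoding a Set as a Stream

Call the users in $Y\cup\{x_{N+1},\dots,x_n\}$ *spoiled*. This set does not depend on $A$, and contains each user with probability at most $2\gamma$. The record of an unspoiled user appears exactly once if the user is in $A$, and otherwise never.

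**Theorem 4.1.** *Let an algorithm with $s$ secret bits be user-level $(\varepsilon,\delta)$-pan-private against two intrusions on streams of length $T\ge NM\ell$. There is a randomized decision tree with the following properties for every $A\subseteq[n]$. Its output is distributed exactly as $Z_T$ on the encoding of $A$. It asks whether $x\in A$ at most once for each $x$, and its expected number of queries is at most*
$$\Big(1+\ln\frac1\gamma\Big)\Big(\frac{80C^2(3s+n\delta)}{\gamma}+\zeta\Big).$$

### 4.1 What a Secret Can Expose

A secret can destroy the privacy of the public part completely for some users. The next lemma says that, on independent data, it can do so for only $O(s)$ of them.

**Lemma 4.2.** *Let $U=(U_1,\dots,U_m)$ have independent coordinates with finite ranges. Let $(P,S)$ be a randomized function of $U$, where $S$ takes at most $4^s$ values and $U\mapsto P$ is $(\varepsilon,\delta)$-differentially private with respect to one coordinate. Let $U'$ be an independent copy of $U$. For any functions $\varphi_i$ with values in $[0,1]$,*
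$$\sum_i\mathbb E\,\varphi_i(P,S,U_i)\le C\sum_i\mathbb E\,\varphi_i(P,S,U_i')+3s+m\delta .$$

*Proof of Lemma 4.2.* Given $U$ and $P$, score each possible value $\sigma$ of $S$ by
$$q(\sigma)=\sum_i\big(\varphi_i(P,\sigma,U_i)-C\,\mathbb E_{U_i'}\varphi_i(P,\sigma,U_i')\big).$$
Draw $S^*$ from the distribution $\nu(\sigma)\propto e^{q(\sigma)/2}$. With $H$ denoting entropy in nats,
$$\mathbb E_\nu q=2\ln\sum_\sigma e^{q(\sigma)/2}-2H(\nu)\ge\max_\sigma q(\sigma)-3s .$$
It therefore suffices to prove $\mathbb E\,q(S^*)\le m\delta$.

Fix $i$, condition on $U$ and $U'$, and let $U^{(i)}$ be $U$ with $U_i$ replaced by $U_i'$. We bound the expectation of $\varphi_i(P,S^*,U_i)$ by making two changes. First, generate $P$ from $U^{(i)}$. This costs a factor $e^\varepsilon$ and an additive $\delta$. Second, compute the scores from $U^{(i)}$ as well. Each score moves by at most $1$, so this costs a factor $e$. Now average over $U,U'$ and exchange the names of $U_i$ and $U_i'$ to get
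$$\mathbb E\,\varphi_i(P,S^*,U_i)\le C\,\mathbb E\,\varphi_i(P,S^*,U_i')+\delta.$$
Summing over $i$ completes the proof. □

### 4.2 One Window

Fix $A$, a phase $j$, the users $x_1,\dots,x_{j-1}$, and one window of phase $j$. Consider the run in which phase $j$ has no visit. Let $Z$ and $Z'$ be the states before and after the window.

Let $Q_Y(z,\cdot)$ be the distribution of the state after the window, when it starts at $z$ and the set of regulars is $Y$. For $x\notin Y$, let $Q^x_Y(z,\cdot)$ be this distribution when $x$ is added to the window. Define
$$\Delta_x(Y,z)=\sum_{z'}\big(Q_Y^x(z,z')-K\,Q_Y(z,z')\big)_+ ,$$
and set $\Delta_x(Y,z)=0$ for $x\in Y$. This is the part of a visit's effect that the background cannot imitate to within a factor $K$.

**Lemma 4.3.** *With $r=3s+n\delta$, we have $\sum_x\mathbb E\,\Delta_x(Y,Z)\le80C^2r/\gamma$.*

*Proof of Lemma 4.3.* Let $B$ be the set of users in the window, and view $Y$ and $B$ as bit vectors. The pairs $U_x=(Y_x,B_x)$ are independent and take the values $00$, $10$ and $11$. A visit corresponds to the missing value $01$, which we control through the other three.

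**Labels.** Using fresh coins, give each user a label $\Lambda_x$ that depends only on $U_x$, with the following joint distribution.

| | $U_x=00$ | $U_x=10$ | $U_x=11$ |
|---|---|---|---|
| $\Lambda_x=0$ | $1-\gamma-\gamma\kappa$ | $0$ | $0$ |
| $\Lambda_x=1$ | $\gamma\kappa$ | $\gamma(1-\kappa)/2$ | $0$ |
| $\Lambda_x=2$ | $0$ | $\gamma(1-\kappa)/2$ | $\gamma\kappa$ |

Every label determines at least one of $Y_x,B_x$. Hence $Y$ and $B$ are independent given the labels. Given label $1$ or $2$, the value other than $10$ has probability $2\kappa/(1+\kappa)\le1/(4C)$.

Fix $x$ and the labels $\Lambda_{-x}$ of the other users. Let
$$u_y(z)=\Pr[Z=z\mid Y_x=y,\Lambda_{-x}].$$
Let $v_b(z,z')$ be the probability that the window takes $z$ to $z'$, when $B_x=b$ and $B_{-x}$ has its conditional distribution given $\Lambda_{-x}$. The state $Z$ depends on $(U,\Lambda)$ only through $Y$. So, given $\Lambda_{-x}$ and $U_x=yb$, the pair $(Z,Z')$ has distribution
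$$u_y(z)\,v_b(z,z').\tag{1}$$
Conditioning also on $\Lambda_x$ changes nothing.

**Two kinds of exposure.** Define events, determined by $(\Lambda_{-x},Z,Z')$,
$$E_x=\{u_0(Z)>Ku_1(Z)\},\qquad E_x'=\{v_1(Z,Z')>Kv_0(Z,Z')\}.$$
Put $a_x=\Pr[E_x\mid U_x=00]$ and $b_x=\Pr[E_x'\mid U_x=11]$. Since $\Lambda_{-x}$ is independent of $U_x$, (1) gives
$$\Pr[E_x\mid U_x=10]\le a_x/K,\qquad \Pr[E_x'\mid U_x=10]\le b_x/K .$$

Condition on all the labels. The $U_x$ remain independent. For every setting of the remaining coins of the encoding, changing $U_x$ changes only events of $x$. Thus the public parts of $(Z,Z')$ are jointly $(\varepsilon,\delta)$-private in $U$, and the secret parts take at most $4^s$ values. Apply Lemma 4.2 with
$$\varphi_x(Z,Z',u)=\mathbf 1[\Lambda_x=1]\,\mathbf 1[E_x]\,\mathbf 1[u=00],$$
and average over the labels. This yields
$$\gamma\kappa\sum_xa_x\le C\cdot\frac1{4C}\sum_x\Big(\gamma\kappa\,a_x+\frac\gamma2\cdot\frac{a_x}K\Big)+r=\frac{\gamma\kappa}2\sum_xa_x+r .$$
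The same argument applies with label $2$, the event $E'_x$ and the value $11$. Therefore
$$\sum_xa_x\le\frac{16Cr}\gamma,\qquad \sum_xb_x\le\frac{16Cr}\gamma .\tag{2}$$

**The missing value.** Suppose $Y_x=0$. Given $\Lambda_{-x}$, the vector $B_{-x}$ is independent of $Y$. So $Q_Y$ and $Q_Y^x$ are the averages of $v_0$ and $v_1$ over $\Lambda_{-x}$ given $Y$. Also, $\Lambda_{-x}$ is independent of $Z$ given $Y$. By convexity,
$$\mathbb E[\Delta_x(Y,Z)\mid Y_x=0]\le\mathbb E_{\Lambda_{-x}}\sum_{z,z'}u_0(z)\,v_1(z,z')\,\mathbf 1[v_1(z,z')>Kv_0(z,z')].$$
The terms with $u_0(z)>Ku_1(z)$ contribute at most $a_x$. In the other terms we may replace $u_0$ by $Ku_1$, so they contribute at most $Kb_x$. By (2), the sum over $x$ is at most $(1+4C)\cdot16Cr/\gamma\le80C^2r/\gamma$. □

### 4.3 The Simulator

The random time of a visit erases the part of its effect that the background can imitate. The simulator needs a query only for the rest.

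*Proof of Theorem 4.1.* **One phase.** Fix a phase, its starting state $z$, the set $Y$, and $x\notin Y$. Let $\mu_0$ be the distribution of the states $(z_0,\dots,z_M)$ at the window boundaries when there is no visit. Let $\mu_1$ be their distribution when $x$ visits. Write $\eta_x(Y,z)$ for the total variation distance between the two, with $\eta_x=0$ for $x\in Y$.

Using the kernels of the $i$-th window, define
$$L_i=\min\Big\{K,\ \frac{Q^x_Y(z_{i-1},z_i)}{Q_Y(z_{i-1},z_i)}\Big\},\qquad \bar L=\frac1M\sum_iL_i .$$
The visit falls in a uniformly random window, so $\mu_1\ge\bar L\mu_0$ pointwise on the support of $\mu_0$. Under $\mu_0$, the conditional mean of $L_i$ given the past is $1-\Delta_{x,i}$, where $\Delta_{x,i}$ is $\Delta_x(Y,z_{i-1})$ for that window. The martingale differences $L_i-(1-\Delta_{x,i})$ have second moment at most $\mathbb E L_i^2\le K$. Hence
$$\eta_x(Y,z)\le\mathbb E_{\mu_0}(1-\bar L)_+\le\frac1M\sum_i\mathbb E_{\mu_0}\Delta_{x,i}+\sqrt{K/M}.$$
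Now let $Z$ be the state at the start of phase $j$. Averaging over $(Y,Z)$ and applying Lemma 4.3 to each window gives
$$\sum_x\mathbb E[\eta_x(Y,Z)\mid x_1,\dots,x_{j-1}]\le\frac{80C^2r}\gamma+\zeta .\tag{3}$$

**Simulation.** The tree samples $Y$, the ordering and $Z_0$. In phase $j$ it knows the current state $z$, and can compute $\mu_0$, $\mu_1$ and $\eta=\eta_{x_j}(Y,z)$ without consulting $A$. If $x_j\in Y$, it samples from $\mu_0$. Otherwise it does one of the following.

- With probability $1-\eta$, it samples from $\min\{\mu_0,\mu_1\}/(1-\eta)$.
- With probability $\eta$, it queries $b=\mathbf 1[x_j\in A]$ and samples from $(\mu_b-\min\{\mu_0,\mu_1\})/\eta$.

In every case the phase has exactly the correct distribution. Finally the tree runs the algorithm on the trailing blanks.

**Queries.** Given $x_1,\dots,x_{j-1}$, the user $x_j$ is uniform among $n-j+1$ users and independent of $(Y,Z)$. So the probability of a query in phase $j$ is at most the right side of (3) divided by $n-j+1$. The theorem follows from
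$$\sum_{j=1}^N\frac1{n-j+1}=\sum_{i=\lfloor\gamma n\rfloor+1}^n\frac1i\le1+\ln\frac1\gamma.\qquad\square$$

**Remark 4.1.** *The proof looks only at window boundaries. It applies even if the algorithm has unlimited secret memory inside each window, and knows that the intrusions will come at two consecutive boundaries. When $s=\delta=0$, a small $\zeta$ makes any query unlikely. Comparing $A=\emptyset$ with $A=[n]$ then recovers the two-intrusion impossibility of [1] for large $n$, without the finite-state hypothesis.*

## 5 Lower Bounds for User-Level Privacy

**Theorem 5.1.** *Let $g$ take values in $[0,1]$, let $k\ge1$, and put $\lambda=|g(k)-g(0)|$. Suppose an algorithm with $s$ secret bits estimates $F_g$ with error $\alpha$ on streams of length $T\ge5Ckn^4$, and is user-level $(\varepsilon,1/n)$-pan-private against two intrusions. Then*
$$s+1=\Omega\big(e^{-2\varepsilon}\lambda^2\min\{n,\alpha^{-2}\}\big),$$
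*with an absolute implied constant.*

All four statistics of Section 3 have $\lambda=1$ for a suitable $k$.

*Proof of Theorem 5.1.* We may assume $\lambda>0$ and $\alpha\ge1/\sqrt n$. Put $\tau=12\alpha/\lambda$. If $\tau>1/4$ the bound is trivial, so assume otherwise. Apply Theorem 4.1 with $\gamma=1/4$, $\zeta=1$, and $w_x$ equal to $k$ copies of $x$. The tree makes at most $q=O(C^2(s+1))$ expected queries.

Let $A$ contain each user independently with probability $\theta\in\{1/2,\ 1/2+\tau\}$. Given the ordering, the counts $n_x$ in the encoding are independent. The mean of $F_g$ does not depend on the ordering. It is affine in $\theta$, with slope of magnitude $(1-\gamma)(N/n)\lambda\ge9\lambda/16$. So the two means differ by more than $6\alpha$.

The variance of $F_g$ is at most $1/(4n)$. Thus $F_g$ is within $2\alpha$ of its mean with probability at least $15/16$, and the output is within $3\alpha$ of that mean with probability at least $5/8$. The tree's two output distributions therefore have total variation distance at least $1/4$. By Pinsker's inequality their relative entropy is at least $1/8$.

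Each query reads a fresh bit, and contributes at most $-\frac12\ln(1-4\tau^2)\le3\tau^2$ to the relative entropy. The chain rule gives $3q\tau^2\ge1/8$, which is the claimed bound. □

The simulation also gives large lower bounds at constant error.

**Theorem 5.2.** *Fix $\varepsilon>0$. For all large $n$ there is a function $f$ of the set of users who appear, with values in $[0,1]$, such that:*

1. *$f$ can be estimated with error $0.1$, without secret storage, with user-level $(\varepsilon,0)$-pan-privacy against one intrusion.*
2. *On streams of length $T\ge5Cn^4$, estimating $f$ with error $0.1$ and user-level $(\varepsilon,1/n)$-pan-privacy against two intrusions requires $\Omega(n)$ secret bits.*

*Proof of Theorem 5.2.* Let $\rho>0$ be a sufficiently small constant depending on $\varepsilon$. By the Gilbert–Varshamov bound there is a binary linear code of length $n$ and dimension at most $\rho n$ whose dual has distance $d=\Omega(n)$. Let $f(A)$ be the largest fraction of coordinates on which the indicator vector of $A$ agrees with a codeword.

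**One intrusion.** Put $\varepsilon'=\min\{\varepsilon,1\}/2$ and keep the table of [1] for all users. Each user has a uniform bit, which is redrawn with mean $1/2+\varepsilon'/4$ whenever the user appears. Rescaling the bits gives an unbiased estimate of the agreement with each codeword. By Hoeffding's inequality and a union bound, all these estimates are within $0.05$ with probability $1-o(1)$. Output their maximum plus $\mathrm{Lap}(4/(\varepsilon'^2n))$.

One snapshot is $\varepsilon'$-private. Given the snapshot, the final tables on adjacent streams can be coupled to differ in at most one bit, which moves the maximum by at most $4/(\varepsilon'n)$. The output therefore costs a further $\varepsilon'$.

**Two intrusions.** Apply Theorem 4.1 with $w_x=x$, $\gamma=0.01$ and $\zeta=1$. With probability $1-o(1)$, at most $0.03n$ users are spoiled, and they change $f$ by at most $0.03$. A codeword has $f=1$, while a uniformly random set has $f\le0.6$ with probability $1-o(1)$. So the tree distinguishes a random codeword from a random set with advantage $1/3-o(1)$.

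Any $d-1$ coordinates of a random codeword are uniform. The advantage is thus at most the probability of making $d$ or more queries, which is $O((s+1)/d)$. □

## 6 Event-Level Privacy and Short Streams

The regulars of Section 4 stay hidden only because privacy is at the user level. We now give a different argument, which needs privacy only for single events. It bounds how much the state can favor the events it has seen over fresh ones.

**Theorem 6.1.** *Let an algorithm with $s$ secret bits be event-level $(\varepsilon,\delta)$-pan-private against two intrusions. Run it on independent samples $X_1,\dots,X_T$ from a distribution $p$, where $T\ge2$, and let $\xi$ be a further independent sample. For each state $z$, let $f_z$ be a function with mean zero under $p$ and $|f_z|\le\beta$. Put $\sigma^2=\mathbb E f_{Z_T}(\xi)^2$ and $r=3s+1+T\delta$. Then*
$$\mathbb E\sum_{t=1}^Tf_{Z_T}(X_t)\le O\big(\sigma\sqrt{CrT\log T}\big)+2r\beta ,$$
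*with an absolute implied constant.*

The proof considers intrusions at every scale. The two states bounding an interval expose only about $r$ of its events. When neighboring intervals merge, some exposed information must become private. We show that the private remainders add up like a martingale.

*Proof of Theorem 6.1.* Split $(0,T]$ recursively into halves, as evenly as possible, down to intervals of length one. For a node $I=(a,b]$, write $\mathbb E_I$ for expectation given $(\xi,Z_a,Z_b)$, and define
$$W_I=\sum_{t\in I}\frac{\mathbf 1[X_t=\xi]}{p(\xi)},\qquad R_I=\mathbb E_IW_I .$$
Then $\mathbb E[R_I\mid\xi,Z_a]=|I|$. Let $H_I=(R_I-C|I|)_+$ for internal nodes and $H_I=R_I$ for leaves. In both cases $0\le R_I-H_I\le C|I|$.

**The exposed part is small.** We claim that
$$\mathbb E H_I\le r.\tag{4}$$
For a leaf, $\mathbb E H_I=1$. For an internal node, apply Lemma 4.2 to $(X_t)_{t\in I}$ and the states $(Z_a,Z_b)$. Take every $\varphi_t(Z_a,Z_b,x)$ to be the indicator that $R_I>C|I|$ when $\xi=x$. The two sums in the lemma become $\mathbb E\big[R_I\mathbf 1[R_I>C|I|]\big]$ and $|I|\Pr[R_I>C|I|]$. This proves (4).

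**Decomposition.** Let $G_I=\mathbb E[H_I\mid\xi,Z_a]$, which lies in $[0,|I|]$, and let $\tilde H_I=H_I-G_I$. For a node $I$ with children $I_1,I_2$, put
$$D_I=\mathbb E_I[\tilde H_{I_1}+\tilde H_{I_2}]-\tilde H_I .$$
By the Markov property, $D_I$ has mean zero given $(\xi,Z_0,\dots,Z_a)$. The same property gives $\mathbb E_I[R_{I_1}+R_{I_2}]=R_I$. Hence
$$D_I=(R_I-H_I+G_I)-\sum_{i=1,2}\mathbb E_I[R_{I_i}-H_{I_i}+G_{I_i}].$$
Both the first term and the sum lie in $[0,2C|I|]$. Together with (4), this gives
$$|D_I|\le2C|I|,\qquad\mathbb E|D_I|\le6r,\qquad\mathbb ED_I^2\le12Cr|I| .\tag{5}$$

Write $f=f_{Z_T}(\xi)$. Given $(\xi,Z_b)$, this variable is independent of the run up to time $b$. Therefore
$$\mathbb E[f\tilde H_{I_1}]+\mathbb E[f\tilde H_{I_2}]=\mathbb E[fD_I]+\mathbb E[f\tilde H_I].$$
For the leaf $I=\{t\}$ we likewise have $\mathbb E[f\tilde H_I]=\mathbb E[f(W_I-1)]=\mathbb Ef_{Z_T}(X_t)$. Summing over internal nodes,
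$$\mathbb E\sum_tf_{Z_T}(X_t)=\mathbb E\Big[f\sum_ID_I\Big]+\mathbb E[f\tilde H_{(0,T]}].$$
The last term is at most $2r\beta$. By Cauchy–Schwarz, it remains to prove $\mathbb E(\sum_ID_I)^2=O(CrT\log T)$.

**Near-orthogonality.** The variables $D_I$ of disjoint intervals are orthogonal. For $h\ge1$, let $V_{I,h}$ be the sum of $D_J$ over the internal nodes $J$ that lie $h$ levels below $I$. From left to right these are martingale differences, and $|J|\le2^{1-h}|I|$. By (5),
$$\sum_JD_J^2\le8C^22^{-h}|I|^2,\qquad\mathbb E\sum_JD_J^2\le12Cr|I| .$$
Burkholder's inequality [17] states that martingale differences satisfy $\mathbb E(\sum_JD_J)^4=O(\mathbb E(\sum_JD_J^2)^2)$. So $\mathbb EV_{I,h}^4=O(C^3r2^{-h}|I|^3)$. Also, (5) gives $\mathbb E|D_I|^{4/3}\le6r(2C|I|)^{1/3}$. By Hölder's inequality,
$$|\mathbb E[D_IV_{I,h}]|\le\|D_I\|_{4/3}\|V_{I,h}\|_4=O(Cr|I|2^{-h/4}).$$
Summing over $h$ and $I$, and adding the diagonal terms, we obtain
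$$\mathbb E\Big(\sum_ID_I\Big)^2=O\Big(Cr\sum_I|I|\Big)=O(CrT\log T).\qquad\square$$

**Theorem 6.2.** *Fix $\varepsilon>0$ and let $n$ be even. Suppose an algorithm with $s$ secret bits estimates density with error $\alpha$ on streams of length $3n/2$, and is event-level $(\varepsilon,1/n)$-pan-private against two intrusions. Then $s+1=\Omega(\min\{n,\alpha^{-2}\}/\log n)$.*

*Proof of Theorem 6.2.* We may assume $\alpha\ge1/\sqrt n$. Let $\tau$ be a sufficiently large constant times $\alpha$. If $\tau>1/2$ the bound is trivial, so assume otherwise. Name the users $(j,\pm)$ for $j\le d=n/2$. For $\theta\in[-1,1]^d$, let
$$p_\theta(j,\pm)=(1\pm\tau\theta_j)/n.$$
Let $Z$ be the state after $n$ samples from $p_\theta$, and let $\pi_\theta$ be its distribution. Each $\pi_\theta(z)$ is a polynomial in $\theta$ that is either identically zero or positive on the cube.

**The state says little about $\theta$.** Fix $\theta$. Put $\psi=\nabla_\theta\ln p_\theta$ and $V=\sum_t\psi(X_t)$, and let
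$$v(z)=\mathbb E[V\mid Z=z]=\nabla_\theta\ln\pi_\theta(z),\qquad J(\theta)=\mathbb E\|v(Z)\|_2^2 .$$
We have $|V_j|\le2\tau N_j$, where $N_j\sim\mathrm{Bin}(n,2/n)$ counts the samples from pair $j$.

Let $\bar v$ be $v$ with each coordinate clipped to $[-2\tau m,2\tau m]$. The function $y\mapsto|y|(|y|-2\tau m)_+$ is convex. So for a suitable $m=O(\log n)$, Jensen's inequality gives
$$\mathbb E\langle v-\bar v,v\rangle\le\sum_j4\tau^2n^2\Pr[N_j>m]\le\tau^2 .$$
Apply Theorem 6.1 to the first $n$ steps, with $f_z=\langle\bar v(z),\psi\rangle$. Here $\beta\le4\tau^2m$ and $\sigma^2\le4\tau^2J/n$, and the left side equals $\mathbb E\langle\bar v,v\rangle$. Thus
$$J\le O\big(\tau\sqrt{J(s+1)\log n}+\tau^2(s+1)\log n\big),$$
so $J(\theta)=O(\tau^2(s+1)\log n)$ for every $\theta$.

Now let $\theta,\theta'$ be independent and uniform on the cube. The Poincaré inequality on $[-1,1]^d$ states that $\operatorname{Var}h\le\frac4{\pi^2}\mathbb E\|\nabla h\|_2^2$. Applying it to each $\sqrt{\pi_\theta(z)}$ gives
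$$\mathbb E\,\mathrm{TV}(\pi_\theta,\pi_{\theta'})^2\le\mathbb E\sum_z\big(\sqrt{\pi_\theta(z)}-\sqrt{\pi_{\theta'}(z)}\big)^2\le\mathbb EJ(\theta)=O(\tau^2(s+1)\log n).\tag{6}$$

**Accuracy requires more.** Draw the first $n$ symbols either from $p_\theta$ or from $p_{\theta'}$. In both cases append the $d$ users $(j,-\operatorname{sign}\theta_j)$. Let $\phi(y)=1-(1-y/n)^n$, and let $u$ be uniform on $[-1,1]$. The expected densities in the two experiments are
$$\tfrac12+\tfrac12\,\mathbb E\,\phi(1+\tau|u|)\qquad\text{and}\qquad\tfrac12+\tfrac12\,\mathbb E\,\phi(1+\tau u).$$
They differ by $\Omega(\tau)$, because $\phi'=\Omega(1)$ on $[1/2,3/2]$.

In each experiment the density has variance $O(1/n)$. Indeed, given $(\theta,\theta')$, one sample changes it by at most $1/n$, and its conditional mean is an average of $d$ independent bounded terms. By the choice of $\tau$, thresholding the output identifies each experiment with probability at least $5/8$.

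The run after step $n$ depends only on $Z$ and $\theta$. Hence $\mathbb E\,\mathrm{TV}(\pi_\theta,\pi_{\theta'})\ge1/4$, and (6) gives the theorem. □

## 7 Computationally Bounded Intruders

Dwork et al. suggested keeping a decryption key in the secret storage [1, Remark 2.1]. Theorem 5.1 implies that a cryptographic assumption is unavoidable if the secret is to be small.

Following [18], call a family of algorithms *computationally $\varepsilon$-pan-private* if Definition 2.2 holds, with $\delta$ negligible in $n$, for every test computed by polynomial-size circuits. In this section algorithms, one-way functions and adversaries are all non-uniform.

**Theorem 7.1.** *Fix $\varepsilon>0$ and $0<c<1$. The following are equivalent.*

1. *One-way functions exist.*
2. *Some polynomial-size family of algorithms with $O(n^c)$ secret bits estimates density with error $O(1/\sqrt n)$ on streams of length $n^5$, and is user-level computationally $\varepsilon$-pan-private against two intrusions.*

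*Proof of Theorem 7.1.* One-way functions give private-key encryption that is secure for multiple messages [19]. Keep a key of $\lceil n^c\rceil$ bits in secret. Store publicly an encryption of the indicator vector of the users seen so far, and encrypt it afresh at every step. Output the density with discrete Laplace noise of scale $1/(\varepsilon n)$. The snapshots are indistinguishable from encryptions of zero, even given the output. So (1) implies (2).

Assume (2). By Theorem 5.1, for all large $n$ the algorithm is not $(\varepsilon+1,1/n)$-pan-private. Hard-wire adjacent streams and intrusion times that witness this. The resulting views have efficiently samplable distributions $\mu_0,\mu_1$, and $E=\{y:\mu_0(y)>e^{\varepsilon+1}\mu_1(y)\}$ satisfies
$$\mu_0(E)-e^\varepsilon\mu_1(E)>1/n .$$

Let $F(b,\omega)$ be the sample of $\mu_b$ produced with coins $\omega$, and suppose one-way functions do not exist. By Impagliazzo and Luby [20], for infinitely many $n$ a polynomial-size circuit $\mathcal I$ then makes $(\mathcal I(F(b,\omega)),F(b,\omega))$ have statistical distance at most $n^{-2}$ from $((b,\omega),F(b,\omega))$, for uniform $(b,\omega)$.

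Given a view, run $\mathcal I$ on it $n$ times. Accept if the fraction of answers with $b=0$ exceeds the midpoint of $e^\varepsilon/(1+e^\varepsilon)$ and $e^{\varepsilon+1}/(1+e^{\varepsilon+1})$. By Markov's and Hoeffding's inequalities, outside a set of views of mass $O(n^{-2})$ under both distributions, and up to error $2^{-\Omega(n)}$, this test accepts the views in $E$ and rejects those with $\mu_0\le e^\varepsilon\mu_1$. Hence
$$\Pr_{\mu_0}[\text{accept}]-e^\varepsilon\Pr_{\mu_1}[\text{accept}]\ge1/n-O(n^{-2}),$$
which contradicts computational pan-privacy. □
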